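# A Half-Moment Barrier to Slow Adaptive Compensation of Parameter Mismatch in Networks with an Exponentially Mixing Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mismatched network with decentralized parameter estimators is locally stable whenever the corresponding identical network is. For slow adaptation the answer is no, and the obstruction is the moment Lyapunov exponent $\Lambda(1/2)$ of the identical network. Let the reference be exponentially mixing and the master stability function negative. If $\Lambda(1/2)>0$, every estimator that integrates a smoothly weighted synchronization error is unstable at arbitrarily small gains, once the regressor and the estimator receive an arbitrarily small random perturbation. No perturbation is needed if the accumulated loop gain grows with an exponent above two. The order $1/2$ is sharp in the following class: hyperbolic attractors with one unknown parameter per node, a positive nonlattice loop through a dominant direction, and $\Lambda(1)>0$. There, a mode is stable for all small gains if $\Lambda(1/2)<0$, and unstable for a set of small gains of density one if $\Lambda(1/2)>0$.

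***Index terms:*** Synchronization, adaptive control, pinning control, parameter mismatch, moment Lyapunov exponents.

## I. Introduction

Local synchronization of identical systems is decided by the sign of the master stability function [2]. Parameter mismatch leaves a residual error [3], which may contain large intermittent bursts [4]. A standard remedy is to estimate the parameters from the synchronization error [5].

Manaffam, Seyedi, Vosoughi and Javidi [1] placed such an estimator at every node and proved convergence under a quadratic Lyapunov inequality. They concluded that compensation reduces the problem to pinning an identical network. That inequality is conservative, and their Lorenz simulation converges at gains that do not satisfy it. This raises the question of whether the reduction holds wherever the identical network is stable.

Existing tools do not settle this question. In [6], master stability functions for an adaptive coupling scheme are computed numerically. Averaging theory [7] requires the mean response to a parameter error, and bursts can make this mean infinite.

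The closest exact result concerns a scalar oscillator with white-noise damping. Leprovost, Aumaître and Mallick [8] found that it is stable when the mean damping exceeds a quarter of the noise intensity. In our notation this is $\Lambda(1/2)<0$. They treated colored noise numerically. Fractional-power Lyapunov exponents were predicted for products of independent positive $2\times2$ matrices by Derrida and Hilhorst [9]. They were proved in [10] for smooth disorder and in [11] for a diffusion limit. The power is Kesten's tail index [12].

In this paper, we first show that the half moment is a barrier in every dimension, for any exponentially mixing reference. Theorem 1 states this in terms of the growth of the loop gain. Theorem 2 states it in terms of $\Lambda(1/2)$, after an arbitrarily small random perturbation. Then, for positive one-parameter loops on hyperbolic attractors, Theorem 3 shows that the barrier is attained. Finally, we give an example with the estimator of [1].

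The proofs treat the adaptation gain as a complex variable. The number $1/2$ comes from Beurling's inequality [13], as in Barry's minimum modulus theorem [14]. The main new step is a uniform $1/T$ convergence rate for Lyapunov exponents averaged over small circles of gains. It uses the avalanche principle and the doubling of scales of Goldstein and Schlag [15]; see also [16]. Unlike the abstract theory in [16], it does not assume large deviation estimates for the matrix products.

### A. Notations and Symbols

We write $x^+=\max(x,0)$. The mean of $u$ over the circle $|k|=r$ is $\langle u\rangle_r$, and $\wedge^m$ is the $m$th exterior power. Matrix norms are Euclidean operator norms, and $\|\cdot\|_p$ is the $L^p$ norm. Constants $C,c>0$ may change from line to line.

## II. System Model

Following [1], consider $N$ nodes and a reference $\dot s=f(s)$, with

$$\dot x_i=f(x_i)+G(x_i)\gamma_i+u_i-\sum_{j=1}^N l_{ij}Hx_j,\tag{1}$$

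$$u_i=-c_iH(x_i-s)-G(x_i)\hat\gamma_i,\qquad \dot{\hat\gamma}_i=kK(x_i)(x_i-s).\tag{2}$$

Here $x_i\in\mathbb R^n$, the mismatches $\gamma_i\in\mathbb R^m$ are constant, $L=[l_{ij}]$ is a symmetric Laplacian, and $f,G,K$ are $C^2$. The estimator of [1] is $K=G^\top$.

Linearize at $(x_i,\hat\gamma_i)=(s,\gamma_i)$. Each eigenvalue $\mu$ of $L+\operatorname{diag}(c_i)$ gives a mode

$$\dot e=Ae+G\theta,\qquad \dot\theta=-kKe,\qquad A=Df(s)-\mu H,\tag{3}$$

where $e$ and $\theta$ are the state and parameter errors. All coefficients are evaluated along $s(t)$. We fix one mode.

**Assumption 1.** There is a Lipschitz homeomorphism $\sigma$ of a compact metric space $\Sigma$, preserving a probability $\mathbb P$, such that

$$|\operatorname{Cov}(F,F'\circ\sigma^j)|\le Ce^{-cj}\|F\|_{\rm Lip}\|F'\|_{\rm Lip}\qquad(j\ge0).$$

The reference starts at $\pi(\omega)$ and reaches $\pi(\sigma\omega)$ at time $\tau(\omega)>0$, where $\pi$ and $\tau$ are Lipschitz.

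This holds for the physical measure of a hyperbolic attractor, by symbolic coding [17]. It also holds for the classical Lorenz attractor, with constant $\tau$ [18].

Put $t_j=\sum_{i<j}\tau(\sigma^i\omega)$. Let $\Phi(t,u)$ be the transition matrix of $A$, and write $\Phi_T=\Phi(t_T,0)$.

**Assumption 2.** The master stability function $\lambda_0=\lim T^{-1}\mathbb E\log\|\Phi_T\|$ is negative.

Define

$$\Lambda(p)=\limsup_{T\to\infty}\frac1T\log\mathbb E\|\Phi_T\|^p,\qquad \alpha=\inf\{p>0:\Lambda(p)>0\}.$$

These depend only on the identical network. By convexity, $\Lambda(1/2)>0$ exactly when $\alpha<1/2$. Let $\lambda(k)$ be the top Lyapunov exponent of (3), also measured per step.

We will use two known results.

**Lemma 1** (stable and unstable manifolds [19]). *If $\lambda(k)<0$ for every mode, then for almost every reference the solution $(s,\gamma_i)$ of (1)–(2) attracts a neighborhood exponentially. If $\lambda(k)>0$ for some mode, this solution is Lyapunov unstable for almost every reference.*

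For the second statement, stability would give a common stability radius on a set of $\omega$ of positive measure. Almost every backward orbit visits that set infinitely often. This is incompatible with the unstable manifold, whose points tend to zero backward in time.

**Lemma 2** (Beurling [13]). *Let $u$ be subharmonic near the closed unit disc, with $u\le M$ and $M\ge0$. Then, with an absolute constant $C$,*

$$\max_{|k|=r}u\le CM\exp\Big(-\frac12\int_r^1\mathbf 1\{u(x)\le0\}\frac{dx}x\Big),\qquad 0<r<1.$$

## III. Analytical Results

We first give the obstruction, and then show that it is sharp.

### A. A Barrier for Slow Estimation

Define the accumulated loop gain

$$Y_T=\int_0^{t_T}\!\!\int_0^t\operatorname{tr}\big[K(t)\Phi(t,u)G(u)\big]\,du\,dt.$$

It measures the total update produced by a frozen parameter error. Averaging theory assumes that it grows linearly. Let $\beta$ be the supremum of those $b$ for which $\mathbb P(|Y_T|>T^b)$ does not tend to zero as $T\to\infty$ through powers of two. Let

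$$\mathfrak d=\limsup_{r\to0}\frac1{\log(1/r)}\int_r^1\mathbf 1\{\lambda(k)>0\}\frac{dk}k$$

be the upper logarithmic density of destabilizing gains.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\beta>2$, then*

$$\mathfrak d\ge1-2/\beta.$$

*In particular, there are arbitrarily small gains $k>0$ at which the compensated network is unstable.*

**Proof:** see Appendix A.

**Remark 1.** Only the form of (3) is used. The theorem therefore also applies to the full linearized network, with directed links, unequal gains or distributed estimators.

To express the barrier through $\Lambda$ alone, special loops must be excluded. For instance, with $A=\operatorname{diag}(a(t),-1)$, $G=(1,1)^\top$ and $K=(0,1)$, the estimator never sees the bursts. The next theorem shows that such exceptions are not robust.

Fix $0<\tau_0\le\min\tau$ with $\exp(\tau_0\sup\|A\|)\le3/2$. Let $\Xi_j$ be $n\times m$ matrices of independent fair signs, independent of each other and of $\omega$. The *$\varepsilon$-perturbed mode* is (3) with

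$$G+\varepsilon\Xi_j\quad\text{and}\quad K+\varepsilon\Xi_j^\top$$

in place of $G$ and $K$ on each interval $[t_j,t_j+\tau_0)$. This leaves $A$ unchanged and preserves the relation $K=G^\top$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Lambda(1/2)>0$. For every $G$, every $K$ and every $\varepsilon>0$, the $\varepsilon$-perturbed mode satisfies*

$$\mathfrak d\ge1-2\alpha>0.$$

**Proof:** see Appendix B.

**Remark 2.** This does not contradict [1]. The Lyapunov inequality used there forces $\Lambda(p)<0$ for all $p>0$.

### B. Sharpness of the Barrier

**Assumption 3.** We have $m=1$, and $(\Sigma,\sigma,\mathbb P)$ is a mixing symbolic coding of a hyperbolic attractor with its physical measure. There are Hölder vector fields $v,w$ on the attractor, with $w^\top v=1$, and positive multipliers $\rho(t,u)$ such that:

1. The direction $v$ is invariant and dominant: $\Phi(t,u)v(u)=\rho(t,u)v(t)$ and
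$$\|\Phi(t,u)-\rho(t,u)v(t)w(u)^\top\|\le C\rho(t,u)e^{-c(t-u)}\qquad(t\ge u).$$
2. The loop is positive: $w^\top G>0$ and $Kv>0$.
3. The loop is nonlattice: the values of $\log\rho$ around some three periodic orbits are rationally independent.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\Lambda(1)>0$. Then $0<\alpha<1$ and $\beta=1/\alpha$. There is $c_*>0$ such that*

$$\lambda(k)\le\big(c_*\cot\pi\alpha+o(1)\big)k^\alpha\qquad(k\downarrow0),\tag{4}$$

$$\frac1r\int_0^r\big|\lambda(k)-c_*\cot(\pi\alpha)k^\alpha\big|\,dk=o(r^\alpha)\qquad(r\downarrow0).\tag{5}$$

*Consequently:*

- *If $\Lambda(1/2)<0$, then $\lambda(k)<0$ for every sufficiently small $k>0$.*
- *If $\Lambda(1/2)>0$, the proportion of $k\in(0,r)$ with $\lambda(k)>0$ tends to one as $r\to0$.*

**Proof:** see Appendix C.

**Remark 3.** No perturbation is used here. For $1/2<\alpha<1$, slow estimation is stable even though the loop gain grows superlinearly.

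## IV. Example

Let $\dot\xi=f_0(\xi)$ have a nontrivial hyperbolic attractor. Choose a smooth function $a(\xi)$ with mean one, not cohomologous to a constant, whose integrals over three periodic orbits are rationally independent. Take

$$x=\begin{bmatrix}\xi\\y\end{bmatrix},\quad f=\begin{bmatrix}f_0(\xi)\\a(\xi)y\end{bmatrix},\quad G=K^\top=\begin{bmatrix}0\\1\end{bmatrix},\quad H=\begin{bmatrix}h_0I&0\\0&1\end{bmatrix},$$

with reference $s=(\xi,0)$. For large $h_0$, Assumption 3 holds with $v=w=G$ for all but countably many $\mu\ge1$.

Let $\mu_p$ be the value of $\mu$ at which $\Lambda(p)=0$. The identical network is stable when all its modes have $\mu>1$. Strict convexity of $\Lambda$ gives $1<\mu_{1/2}<\mu_1$. Outside the countable exceptional set, Theorem 3 gives:

| Coupling | Identical mode | Mode with the estimator of [1] |
|---|---|---|
| $1<\mu<\mu_{1/2}$ | stable | unstable for small gains of density one |
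| $\mu_{1/2}<\mu<\mu_1$ | stable | stable for all small gains |

As $\mu\downarrow\mu_{1/2}$ we have $\beta\uparrow2$. Hence the number $2$ in Theorem 1 cannot be lowered.

On the invariant set $\xi_i=\xi$, the closed loop is exactly linear. In the first range, at a destabilizing gain, almost every initial error in that set grows exponentially. With the estimator switched off, the error stays bounded in probability.

## V. Conclusion

Slow adaptive compensation does not in general reduce to pinning an identical network. For an exponentially mixing reference and a negative master stability function, an estimator of the form (2) can be stable at all small gains, robustly in the sense of Theorem 2, only if $\Lambda(1/2)\le0$. Under the hypotheses of Theorem 3, the strict inequality is also sufficient. The boundary case $\Lambda(1/2)=0$ is left open, as is a version of Theorem 2 for generic deterministic regressors.

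## Appendix A: Proof of Theorem 1

For $k\in\mathbb C$, let $\Psi_T$ be the transition matrix of (3) over $[0,t_T]$. Put

$$M_T=\wedge^m\Psi_T,\qquad X_T=\log\|M_T\|,\qquad \mathcal L(k)=\inf_T T^{-1}\mathbb EX_T.$$

The function $X_T$ is subharmonic in $k$. So is $\mathcal L$, which is a decreasing limit along powers of two. Also $\mathcal L\le m\lambda$.

At $k=0$, the matrix $\Psi_T$ is block triangular with diagonal blocks $\Phi_T$ and $I_m$. Writing $\Delta=-\lambda_0>0$, we obtain

$$X_T(0)\ge0,\qquad \mathcal L(0)=0,\qquad T^{-1}\log\|\wedge^2M_T(0)\|\to-\Delta\quad\text{a.s.}$$

For $|k|\le1$, the one-step matrices and their inverses are bounded and Lipschitz in $\omega$. Hence $X_T$ and $\log\|\wedge^2M_T\|+\Delta T$ have modulus at most $C_1T$ and Lipschitz constant at most $e^{C_1T}$.

We need three lemmas and a proposition.

**Lemma 3.** *Fix $\kappa\in(1,2]$. Let $u\le M$ be subharmonic near $|k|\le8r$, with $u(0)\ge0$.*

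*(a) For some $r'\in[r,\kappa r]$, we have $u\ge-C_\kappa M$ on $|k|=r'$.*

*(b) On every circle with radius in $[r,2r]$, the normalized $L^2$ and BMO norms of $u$ are at most $CM$.*

*(c) If any function $g$ on a circle has both these norms at most $M$ and vanishes outside a set of normalized measure $q$, then $\langle g^2\rangle\le CM^2q$.*

*Proof.* On $|k|\le2r$, the Riesz representation gives

$$u(k)=\int_{|z|<4r}\log\frac{|k-z|}r\,d\nu(z)+h(k).$$

The positive measure $\nu$ has mass at most $CM$, and $|h|\le CM$, by Jensen's formula and Harnack's inequality. For (a), use $|k-z|\ge\big||k|-|z|\big|$ and average over the radius. For (b), the kernels have uniformly bounded $L^2$ and BMO norms.

For (c), we may assume $q\le1/2$. Up to a null set, cover $\{g\ne0\}$ by the maximal dyadic arcs in which it has density above $1/2$. Their parents have total measure at most $4q$. On each parent $I$, the function $g$ vanishes on at least half of $I$, so its mean has modulus at most $2M$. The John–Nirenberg inequality gives $\int_Ig^2\le CM^2|I|$. ∎

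**Lemma 4.** *For each $\delta>0$ there is a power of two $J\ge2$ with the following property. If $|F|\le C_1\ell$, $\operatorname{Lip}F\le e^{C_1\ell}$ and $\mathbb EF^+\le\eta'\ell$, then*

$$\Big\|\Big(\sum_{i<J}F\circ\sigma^{i\ell}-\delta J\ell\Big)^+\Big\|_2\le J\sqrt{2\eta'/\delta}\,\|(F-\delta\ell)^+\|_2+Ce^{-\ell}.$$

*Neither $J$ nor $C$ depends on $F$, $\ell$ or $\eta'$.*

*Proof.* Write $F_i=F\circ\sigma^{i\ell}$ and $W_i=((F_i-\delta\ell)^+)^2$. By Assumption 1, there is $J_0$ such that $|\operatorname{Cov}(W_i,F_j^+)|\le Ce^{-2\ell}$ whenever $|i-j|\ge J_0$.

Take $J\ge4J_0C_1/\delta$, and let $\mathcal E=\{\sum_jF_j>\delta J\ell\}$. The indices within $J_0$ of a given $i$ contribute at most $\delta J\ell/2$ to this sum. Thus

$$\mathbf 1_{\mathcal E}\le\frac2{\delta J\ell}\sum_{|j-i|\ge J_0}F_j^+.$$

By convexity, $((\sum_iF_i-\delta J\ell)^+)^2\le J\sum_iW_i\mathbf 1_{\mathcal E}$. Its expectation is therefore at most $(2J^2\eta'/\delta)\mathbb EW_0+Ce^{-2\ell}$. ∎

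**Lemma 5** (three-factor avalanche principle, cf. [15]). *For square matrices $P,Q,R$,*

$$\big|\,\|RQP\|\|Q\|-\|RQ\|\|QP\|\,\big|\le4\|P\|\|R\|\|\wedge^2Q\|.$$

*Proof.* Normalize $\|P\|=\|R\|=1$. Let $s_1\ge s_2$ be the two largest singular values of $Q$. Write $Q=s_1uv^*+Q'$ with unit vectors $u,v$ and $\|Q'\|=s_2$. Up to errors at most $s_2$, the norms of $RQP$, $RQ$ and $QP$ are $s_1\|Ru\|\|v^*P\|$, $s_1\|Ru\|$ and $s_1\|v^*P\|$. The leading terms cancel, leaving at most $4s_1s_2$. ∎

**Proposition 1.** *For each $\kappa\in(1,2]$ there are $r_0,C>0$ such that, for all $0<r\le r_0$ and all powers of two $T$,*

$$\mathbb E\langle X_T\rangle_r\le T\langle\mathcal L\rangle_{\kappa r}+C.\tag{6}$$

*Proof.* All lengths $\ell$ below are powers of two, and no constant depends on $r$. Set $\delta=\Delta/100$ and take $J$ from Lemma 4. Let $\eta\le\delta$ be small in terms of $\delta$, $J$ and $\kappa$.

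*Step 1: upper deviations.* We claim that for some $r_0\le1/10$, outside an event of probability $C\ell^{-20}$,

$$X_\ell\le\eta\ell,\qquad \log\|\wedge^2M_\ell\|\le-\Delta\ell/2\qquad\text{for all }|k|\le9r_0.\tag{7}$$

Let $F_\ell$ be the supremum over this disc of either $X_\ell$ or $\log\|\wedge^2M_\ell\|+\Delta\ell$. Both sequences are subadditive. Their Kingman limits $\inf_\ell\mathbb EF_\ell/\ell$ tend to zero with $r_0$, by continuity at each fixed $\ell$.

Take $J'$ from Lemma 4 for the threshold $\eta/2$. For small $r_0$ and large $\ell$, the quantity $\mathbb EF_\ell^+/\ell$ is so small that the factor in that lemma is at most $J'^{-10}$. By subadditivity,

$$\|(F_{J'\ell}-\eta J'\ell/2)^+\|_2\le J'^{-10}\|(F_\ell-\eta\ell/2)^+\|_2+Ce^{-\ell}.$$

These norms are thus $O(\ell^{-10})$, and Chebyshev's inequality gives (7).

*Step 2: lower deviations.* By (7), $\mathcal L\le\eta$ on the disc. Lemma 3(a) gives a circle of radius $r'\in[r,\kappa r]$ on which $\mathcal L\ge-C_\kappa\eta$. Since $\mathbb EX_\ell\ge\ell\mathcal L$, every point of this circle satisfies

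$$\mathbb E(-X_\ell)^+\le(C_\kappa+2)\eta\ell\qquad(\ell\ge\ell_0).$$

From now on, norms are taken over the product of this circle and $\Sigma$. Define

$$h_\ell=X_\ell+X_\ell\circ\sigma^\ell-X_{2\ell}\ge0,$$

$$d_\ell=\max_{\ell'\le\ell}\|h_{\ell'}\|_2,\qquad b_\ell=\|(-X_\ell-\delta\ell)^+\|_2.$$

The function $-X_{J\ell}$ equals $-\sum_{i<J}X_\ell\circ\sigma^{i\ell}$ plus $J-1$ shifted defects $h_{\ell'}$, each with $\ell'\le J\ell/2$. Apply Lemma 4 to $-X_\ell$ at each point of the circle. For small $\eta$, this gives $b_{J\ell}\le b_\ell/2+Jd_{J\ell/2}+C$. By induction,

$$b_{2\ell}\le2Jd_\ell+C.\tag{8}$$

*Step 3: growth of the defects.* Take four consecutive blocks of length $\ell$. Write $X^{12}$ for the value of $X$ on the first two, and similarly for other unions. Then

$$g_\ell:=h_{2\ell}-h_\ell\circ\sigma^\ell=X^{12}+X^{23}+X^{34}-X^2-X^3-X^{1234}.$$

Let $\mathcal G$ be the event that (7) holds on all four blocks. Let $\mathcal B$ be the set of $(k,\omega)$ where one of $X^{12},X^{23},X^{34}$ is below $-4\delta\ell$. By Chebyshev's inequality, $\mathcal B$ has measure at most $(b_{2\ell}/\delta\ell)^2$.

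Suppose $\omega\in\mathcal G$, $(k,\omega)\notin\mathcal B$, and $\ell$ is large. Lemma 5 on blocks $1,2,3$ gives

$$X^{123}=X^{12}+X^{23}-X^2+O(e^{-40\delta\ell})\ge-10\delta\ell.$$

On blocks $12,3,4$ it then gives

$$X^{1234}=X^{123}+X^{34}-X^3+O(e^{-33\delta\ell}).$$

Hence $|g_\ell|\le e^{-\delta\ell}$ there.

For $\omega\in\mathcal G$, each of the six terms of $g_\ell$ satisfies Lemma 3(b) with $M=4\eta\ell$. Apply Lemma 3(c) to $(|g_\ell|-e^{-\delta\ell})^+$ and integrate over $\mathcal G$. Outside $\mathcal G$, use $|g_\ell|\le C\ell$. We obtain

$$\|g_\ell\|_2\le C'(\eta/\delta)\,b_{2\ell}+C,$$

where $C'$ is absolute. For small $\eta$, this and (8) give $d_{2\ell}\le\frac54d_\ell+C$. Since $5/4<2^{1/3}$, both $d_\ell$ and $b_\ell$ are $O(\ell^{1/3})$.

*Step 4: summation.* The measure of $\mathcal B$ is now $O(\ell^{-4/3})$. Using $|g_\ell|\le C\ell$ again, we get $\|g_\ell\|_1=O(\ell^{-1/3})$. This is summable over powers of two, so $\sup_\ell\|h_\ell\|_1\le C$. Therefore

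$$\frac1T\mathbb E\langle X_T\rangle_{r'}-\langle\mathcal L\rangle_{r'}=\sum_{\ell=T,2T,4T,\dots}\frac{\|h_\ell\|_1}{2\ell}\le\frac CT.$$

Circle means of subharmonic functions increase with the radius, so (6) follows. ∎

*Proof of the theorem.* Suppose $\mathfrak d<1-2q$ for some $q$ with $1/\beta<q<1/2$. Since $\mathcal L\le m\lambda$, Lemma 2 gives $\max_{|k|=r}\mathcal L\le Cr^q$.

Let $D_T(k)$ be the determinant of the $\theta\theta$ block of $\Psi_T$. It is an entry of $M_T$, and

$$D_T(0)=1,\qquad D_T'(0)=-Y_T.$$

Denote its zeros by $z_j$. Jensen's formula and (6) give, for $r\le r_0$,

$$\mathcal N_T(r):=\langle\log|D_T|\rangle_r=\sum_j\log^+\frac r{|z_j|},\qquad \mathbb E\mathcal N_T(r)\le C(1+Tr^q).$$

On $|k|=r_0/4$ we have $\langle|\log|D_T||\rangle\le2\langle\log^+|D_T|\rangle\le CT$. Differentiating the Poisson–Jensen formula at zero therefore gives

$$|Y_T|\le\sum_{|z_j|<r_0/4}|z_j|^{-1}+CT.$$

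Set $r=T^{-1/q}$, so that $T\le1/r$. A sum of numbers that are each at least two is at most their product. Hence

$$\sum_{|z_j|\le r}\frac r{|z_j|}\le e^{\mathcal N_T(2r)},$$

which is bounded in probability. For each remaining zero, integrate its contribution to $\mathcal N_T$ over $[2|z_j|,4|z_j|]$. This gives

$$\mathbb E\sum_{r<|z_j|<r_0/4}|z_j|^{-1}\le6\int_r^{r_0}\mathbb E\mathcal N_T(x)\frac{dx}{x^2}\le\frac Cr.$$

Thus $T^{-1/q}Y_T$ is bounded in probability. So $\beta\le1/q$, a contradiction. Nonlinear instability follows from Lemma 1. ∎

## Appendix B: Proof of Theorem 2

Adjoin the Bernoulli shift of the signs to $\Sigma$. The product is exponentially mixing, as one sees by applying the mixing bound in each factor in turn. The one-step matrices remain Lipschitz, so Appendix A applies. It suffices to show that $\beta\ge1/\alpha$.

Fix $p>\alpha$. For infinitely many $\ell$ we have $\mathbb E\|\Phi_\ell\|^p\ge e^{c\ell}$, while always $\|\Phi_\ell\|\le e^{C\ell}$. For each large such $\ell$ there is $x$ with

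$$e^{c\ell/(2p)}\le x\le e^{C\ell},\qquad \mathbb P(\|\Phi_\ell\|>x)\ge x^{-p}.$$

Otherwise, integrating the tail would bound the moment by $e^{c\ell/2}+Cp\ell$.

Let $\chi\in[0,1]$ be a cutoff equal to one where $\|\Phi_\ell\|\ge x$ and zero where $\|\Phi_\ell\|\le x/2$. It can be chosen with Lipschitz norm $e^{O(\ell)}$, and $\mathbb E\chi\ge x^{-p}\ge e^{-O(\ell)}$. For a large fixed $J$, distinct variables $\chi\circ\sigma^{iJ\ell}$ have covariance $o((\mathbb E\chi)^2)$.

Let $T$ be the power of two in $[\ell^2x^p,2\ell^2x^p)$. The sum of these variables over $i<\lfloor T/(J\ell)\rfloor$ has mean tending to infinity. By Chebyshev's inequality, with probability tending to one there are $i$ and $j=i+\ell<T$ such that

$$\|\Phi(t_j,t_i)\|\ge x/2=T^{1/p-o(1)}.\tag{9}$$

Fix such an $\omega$ and such a pair. We have

$$\int_{t_j}^{t_j+\tau_0}\!\!\int_{t_i}^{t_i+\tau_0}\Phi(t,u)\,du\,dt=P\,\Phi(t_j,t_i)\,Q,$$

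where $P$ and $Q$ are within $\tau_0/2$ of $\tau_0I$. Some entry $(a,b)$ of this matrix therefore has modulus at least $\tau_0^2x/(8n)$.

Condition on all signs except $\zeta=(\Xi_j)_{a1}$ and $\zeta'=(\Xi_i)_{b1}$. The conditional mean of $\zeta\zeta'Y_T$ is $\varepsilon^2$ times that entry. At least one of the four choices of signs thus gives $|Y_T|\ge\varepsilon^2\tau_0^2x/(8n)$. Hence $\beta\ge1/p$. Let $p\downarrow\alpha$. ∎

## Appendix C: Proof of Theorem 3

Put $S_{ij}=\log\rho(t_j,t_i)$. These are Birkhoff sums of the Hölder function $\phi=S_{01}$, and $\|\Phi(t_j,t_i)\|\asymp e^{S_{ij}}$. We use these standard properties of the Gibbs measure $\mathbb P$ [17]:

- The symbols in $[i,j)$ determine $S_{ij}$ up to a bounded error.
- Events on disjoint intervals are quasi-independent: $\mathbb P(E\cap E')\le C\,\mathbb P(E)\mathbb P(E')$.
- $\mathbb Ee^{qS_{0j}}\asymp e^{j\Lambda(q)}$, and $\Lambda$ is analytic with $\Lambda'(0)=\lambda_0$.

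It follows that $0<\alpha<1$, that $\Lambda<0$ on $(0,\alpha)$, and that $\Lambda(\alpha)=0<\Lambda'(\alpha)$.

For $0<q<\alpha$, subadditivity of $y^q$ gives $\mathbb E|Y_T|^q\le CT$. Thus $\beta\le1/\alpha$. The kernel $K\Phi G$ is at least $c\rho$ at large lags and is bounded at bounded lags. So (9) implies $Y_T\ge cx-CT$, and $\beta=1/\alpha$.

For small $r$, let $\nu$ be the power of two in $[r^{-3\alpha/4},2r^{-3\alpha/4})$. Set $p=9\alpha/10$, so that $\nu r^p\to0$. Define the positive continuous functions

$$g_{\rm in}=\int_0^\tau\frac{w^\top G}{\rho(u,0)}\,du,\qquad g_{\rm out}=\int_0^\tau Kv\,\rho(u,0)\,du,$$

and put

$$y_{ij}=g_{\rm in}(\sigma^i\omega)\,e^{S_{ij}}\,g_{\rm out}(\sigma^j\omega),\qquad \tilde Y=\sum_{0\le i\le j<\nu}y_{ij}.$$

*Step 1: renewal estimates.* Let $\mathbb Q$ be the Gibbs measure obtained by adding $\alpha\phi$ to the potential of $\mathbb P$. Since $\Lambda(\alpha)=0$, the $\mathbb Q$-weight of a word is comparable to $e^{\alpha S}$ times its $\mathbb P$-weight.

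Under $\mathbb Q$, the expected number of visits of $S_{0j}$ to any interval of fixed length is uniformly bounded. To see this, condition on the first visit, and use quasi-independence and $\mathbb E_{\mathbb Q}e^{-\alpha S_{0j}/2}\le Ce^{j\Lambda(\alpha/2)}$. Thus

$$\sum_j\mathbb P(|S_{0j}-t|\le1)\le Ce^{-\alpha t}\qquad(t\in\mathbb R).\tag{10}$$

We also use the following renewal theorem [20]. Let $\mathcal T$ be the normalized transfer operator of $\mathbb Q$ on the one-sided shift. Let $\phi$ be one-sided and Hölder, with $\mathbb Q(\phi)>0$. Suppose that $e^{iy\phi}$ is not cohomologous to a constant for any real $y\ne0$. Then, for Hölder $u$ and $\chi\in C_c(\mathbb R)$, pointwise,

$$\sum_j\mathcal T^j\big[u\,\chi(S_{0j}-t)\big]\to\frac{\mathbb Q(u)}{\mathbb Q(\phi)}\int\chi\qquad(t\to\infty).$$

Here $\mathbb Q(\phi)=\Lambda'(\alpha)>0$. The cohomology condition also holds. If it failed, all periodic sums would lie in a group with two generators, contrary to Assumption 3.

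Consequently there is a finite nonzero measure $\mathfrak m$ on $\Sigma^2$ such that, for $F\in C_c(\Sigma^2\times\mathbb R)$,

$$e^{\alpha t}\sum_j\mathbb EF(\omega,\sigma^j\omega,S_{0j}-t)\to\iint F(\omega,\omega',z)e^{-\alpha z}\,dz\,d\mathfrak m.\tag{11}$$

To verify this, make $\phi$ one-sided by adding a coboundary, which only multiplies $\mathfrak m$ by a positive density. By (10) and approximation, it suffices to take $F=u(\omega)u'(\omega')e^{\alpha z}\chi(z)$, with $u,u'$ depending on the coordinates in $[-M,M]$.

Replace $u$ by its conditional expectation given the nonnegative coordinates, which is Hölder. Then condition on the coordinates from $j-M$ onward. The transfer operator of $\mathbb P$ weighted by $e^{\alpha\phi}$ is conjugate to $\mathcal T$ by a positive Hölder function. The renewal theorem and dominated convergence give a limit proportional to $\int\chi$, with positive coefficient when $u=u'=1$. This proves (11).

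*Step 2: the law of one block.* We claim that there is $c_0>0$ such that

$$\frac{\mathbb E\psi(r\tilde Y)}{\nu r^\alpha}\to c_0\int_0^\infty\psi(y)\,y^{-1-\alpha}dy\tag{12}$$

for every continuous $\psi$ with $|\psi(y)|\le C\min(y,y^{\alpha/2})$.

Write $\psi(r\tilde Y)=\sum_{i\le j}y_{ij}\psi(r\tilde Y)/\tilde Y$. For a given pair, put $z=S_{ij}+\log r$ and $Z=\tilde Ye^{-S_{ij}}\ge c$. Its summand is

$$g_{\rm in}(\sigma^i\omega)\,g_{\rm out}(\sigma^j\omega)\,\psi(e^zZ)/Z,$$

which has modulus at most $C\min(e^z,e^{\alpha z/2})$. Three kinds of pairs are negligible:

- By (10), pairs with $|z|>B$ contribute at most $Ce^{-cB}\nu r^\alpha$.
- Pairs with $j-i>\sqrt\nu$ contribute at most $C\nu e^{\sqrt\nu\Lambda(\alpha/2)}$.
- Pairs with $i$ within $2\sqrt\nu$ of an end of the block contribute $O(\sqrt\nu\,r^\alpha)$.

For the remaining pairs, let $Z_M$ be the part of $Z$ coming from $(i',j')$ with $|i'-i|,|j'-j|\le M$. For small $r$ it is a fixed continuous function of $(\sigma^i\omega,\sigma^j\omega)$. We show that, for fixed $i$,

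$$\sum_j\mathbb E\big[\mathbf 1_{|z|\le B}(Z-Z_M)^p\big]\le C_Br^\alpha(e^{-cM}+\nu r^p).\tag{13}$$

Bound $(Z-Z_M)^p$ by $C\sum e^{p(S_{i'j'}-S_{ij})}$, summed over the omitted pairs. Those with $[i',j')$ disjoint from $[i,j)$ contribute at most $C_Br^\alpha\nu r^p$, by quasi-independence and (10).

For intersecting intervals, fix the offsets $i'-i$ and $j'-j$, and fix the words on the two pieces of the symmetric difference. Let $S'$ be the sum of $\phi$ over $[i,j)\setminus[i',j')$, and $S''$ the sum over $[i',j')\setminus[i,j)$. By (10), summing over the length and the word of the intersection gives a factor at most $C_Br^\alpha e^{\alpha S'}$. It remains to average $e^{(\alpha-p)S'+pS''}$ over the two words. Since $\Lambda(p)$ and $\Lambda(\alpha-p)$ are negative, the total for these offsets is at most

$$C_Br^\alpha e^{-c(|i'-i|+|j'-j|)}.$$

Summing over offsets proves (13). The same bound and (11) give $\sup_M\int Z_M^p\,d\mathfrak m<\infty$. Hence $Z_M\uparrow Z_\infty<\infty$ almost everywhere for $\mathfrak m$.

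The function $\psi(e^zZ)/Z$ is bounded and uniformly continuous on $|z|\le B$, $Z\ge c$. By (13) we may replace $Z$ by $Z_M$, and then apply (11) with a continuous cutoff in $z$. Let $r\to0$, then $M\to\infty$, then $B\to\infty$. The substitution $y=e^zZ_\infty$ gives (12), with

$$c_0=\int g_{\rm in}(\omega)\,g_{\rm out}(\omega')\,Z_\infty^{\alpha-1}\,d\mathfrak m\in(0,\infty).$$

*Step 3: upper bound.* Use the coordinates $(\sqrt r\,e,\theta)$, and let $\Pi$ be the projection onto $\theta$. We claim that there is a random variable $R$ such that, for each fixed $\eta>0$,

$$\sup_{|k|\le2r}\|\Psi_\nu-(1-k\tilde Y)\Pi\|\le R,\qquad \mathbb E\log(1+R/\eta)=o(\nu r^\alpha).\tag{14}$$

Expand $\Psi_\nu$ by iterated variation of constants in the off-diagonal blocks, which are $O(\sqrt r)$. Each term alternates between intervals spent in $\theta$ and intervals spent in $e$.

Consider a term with $d$ interior $e$-intervals and $d'\le2$ $e$-intervals touching one end of the block. Group the switching times by step, and use subadditivity of $y^p$ and quasi-independence. Since $\Lambda(p)<0$, the lengths of the $e$-intervals can be summed, and each interior interval has at most $\nu$ positions. The $p$th moment of the term's supremum over $k$ is thus at most

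$$(C\nu r^p)^d\,(Cr^{p/2})^{d'}.$$

The term that stays in $e$ throughout has $p$th moment $O(e^{\nu\Lambda(p)})$. The terms $(d,d')=(0,0)$ and $(1,0)$ sum to $(1-kY_\nu)\Pi$. All other terms together have $p$th moment

$$O\big(r^{p/2}+\nu^2r^{2p}\big)=O(r^{3\alpha/10})=o(\nu r^\alpha).$$

Finally, Assumption 3 gives $|Y_\nu-\tilde Y|\le C\sum_{i\le j}e^{S_{ij}-c(j-i)}$. For $q$ slightly above $\alpha$, it follows that $\mathbb E(r|Y_\nu-\tilde Y|)^q\le C\nu r^q=o(\nu r^\alpha)$. Since $\log(1+y)$ is subadditive and is at most $y^q/q$ for every $q\in(0,1]$, this proves (14).

For $|z|\le2$ and $0<\eta<1$, subadditivity of the logarithmic norm gives

$$\nu\lambda(rz)\le\mathbb E\log\max\big(|1-zr\tilde Y|,\eta\big)+o(\nu r^\alpha).$$

Put $u_r(z)=r^{-\alpha}\lambda(rz)$. By (12), these functions are uniformly bounded above on $|z|\le2$. Applying (12) and letting $\eta\to0$, we get

$$\limsup_{r\to0}u_r(z)\le U(z):=c_0\int_0^\infty\log|1-zy|\,y^{-1-\alpha}dy.\tag{15}$$

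At $z=1$ the integral equals $(\pi/\alpha)\cot\pi\alpha$. This proves (4) with $c_*=\pi c_0/\alpha$.

*Step 4: lower bound.* Fix a large $B$, and take a power of two $T$ with $B\le Tr^\alpha<2B$. Split $[0,T)$ into blocks of length $\nu$, with variables $\tilde Y_j$ and $R_j$. By (14), on $|k|\le2r$,

$$\Big|D_T(k)-\prod_j(1-k\tilde Y_j)\Big|\le\prod_j(1+2r\tilde Y_j)\Big(\prod_j(1+R_j)-1\Big).$$

The first factor on the right is bounded in probability, by (12). The second tends to zero in probability, by (14).

By Jensen's formula and Hurwitz's theorem, $F\mapsto\langle\log|F|\rangle_1$ is uniformly continuous on each bounded family of holomorphic functions on $|z|<2$ with $F(0)=1$. Therefore

$$\mathcal N_T(r)-V\to0\quad\text{in probability},\qquad V=\sum_j\log^+(r\tilde Y_j).$$

Each $\tilde Y_j$ is within a constant factor of a function of the symbols in its own block. Quasi-independence and (12) then show that $V$ is bounded in $L^2$. Since $\mathcal N_T\ge0$, we obtain

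$$\mathbb E\mathcal N_T(r)\ge\mathbb EV-o(1)=Tr^\alpha c_0/\alpha^2-o(1).$$

Here $\mathcal L=\lambda$, because $m=1$, and $\mathcal N_T(r)\le\langle X_T\rangle_r$. Apply Proposition 1, and let $B\to\infty$ and then $\kappa\downarrow1$. For $0<x<2$ this gives

$$\liminf_{r\to0}\langle u_r\rangle_x\ge c_0x^\alpha/\alpha^2=\langle U\rangle_x.$$

By (15) and dominated convergence, $(u_r-U)^+\to0$ in $L^1$, both on the disc $|z|<2$ and on the segment $[0,1]$. The circle means of $u_r$ are nonnegative. Fatou's lemma and the last display thus give $u_r\to U$ in $L^1$ on the disc.

For subharmonic functions, $L^1$ convergence implies convergence of integrals against any compactly supported positive measure with continuous logarithmic potential [21, Theorem 3.2.13]. Length on $[0,1]$ is such a measure. Hence $u_r\to U$ in $L^1(0,1)$, which is (5). The two consequences follow from the sign of $\cot\pi\alpha$. ∎
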